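# ORDER-OPTIMAL ADAPTIVE SAMPLING OF COMPONENTS FOR ESTIMATING HIGH-DIMENSIONAL GAUSSIAN COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An observer receives independent zero-mean Gaussian vectors in $\mathbb R^p$. Before each one arrives, it chooses which components to read, and it may read at most $N$ components in total. Suppose that the covariance eigenvalues are bounded by an arbitrary sequence $1=\lambda_1\ge\dots\ge\lambda_p>0$, and that $\varepsilon$ is below a universal constant. We show that the minimax budget for estimating the covariance within $\varepsilon$ in operator norm, with probability $9/10$, is
$$\frac1{\varepsilon^2}\Big(\sum_j\sqrt{\lambda_j}\Big)^2+p\sum_j\min\Big\{1,\frac{\lambda_j}{\varepsilon^2}\Big\}$$
up to universal constant factors. Non-adaptive strategies need order $p\sum_j\lambda_j/\varepsilon^2$. A three-round procedure attains the adaptive bound without knowing the spectrum. For covariances of norm at most $1$ and trace at most $r\in[1,p]$, we also show that the optimal error exponent per measurement has order $p^{-1}\log(1+p\varepsilon^2/r)$.

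*Index Terms*— adaptive sampling; covariance estimation; error exponent; subset selection

## 1. INTRODUCTION

In sensor arrays, assays and surveys, each recorded variable has a cost. The resource spent on learning a correlation structure is then the number of scalar measurements. Geng, Xu and Lai [1] formalized this for a spiked Gaussian model. Their observer may read any subset of each vector under a hard total budget. They asked which strategy is most efficient, and whether adaptivity removes the factor $p$ that non-adaptive sampling pays.

We answer these questions, up to universal constants, for the estimation of a general Gaussian covariance matrix in operator norm. Given eigenvalue bounds $1=\lambda_1\ge\dots\ge\lambda_p>0$, put
$$r=\sum_j\lambda_j,\qquad R=\sum_j\sqrt{\lambda_j},\qquad d=\sum_j\min\{1,\lambda_j/\varepsilon^2\}.\tag{1}$$
For $\varepsilon$ below a universal constant and confidence $9/10$, adaptivity changes the minimax budget from order $pr/\varepsilon^2$ to order
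$$R^2/\varepsilon^2+pd.$$
There are no logarithmic losses, no assumptions on the eigenvectors, and no conditions relating $p$ to $\varepsilon$. The term $pd$ pays for learning how to predict all components from a few. The term $R^2/\varepsilon^2$ pays for averaging those few.

For the criterion used in [1], the error exponent per measurement, adaptivity improves the order from $\varepsilon^2/p$ to $\varepsilon^2/r$ whenever $\varepsilon^2\le r/p$. For larger $\varepsilon$ we determine the order over the class with bounded norm and trace.

The main tool is a randomized pivoting rule. From $O(k)$ full vectors it selects $O(k)$ components whose *true* residual covariance is small in operator norm. A union bound over subsets would require order $k\log(p/k)$ vectors. We avoid that loss through an exact formula for the law of the pivoting process.

Several lines of work are related. Koltchinskii and Lounici [2] determined the error of the sample covariance for every spectrum, and our main theorem is the counterpart for adaptively read components. Lounici [3] treated randomly missing entries. The closest work on our problem is by Pavez and Ortega [4], who adapt the probabilities of independent Bernoulli sampling and bound the error of an unbiased estimator. Section 4.3 uses a design of that kind. Costs per component have also been studied for correlation detection [5], graphical models [6] and Toeplitz matrices [7].

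Our nested design follows the ideas of monotone missing-data estimation [8] and multilevel Monte Carlo [9]; see [10] for designs over arbitrary subsets when estimating means. For a *known* matrix, subsets of the quality we need follow from the barrier method [11] in its stable-rank form [12]. Our rule combines a randomized barrier, as in [13], with random Cholesky pivots [14]. Bounding the law of sequential pivots by a determinant goes back to [15]. The principle that a selection with bounded density cannot overfit appears in [16].

Section 2 gives the model and Section 3 treats non-adaptive strategies. Section 4 contains the main results. Section 5 gives examples, and Section 6 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_*$ is the sum of singular values, and $\lambda_j(M)$ is the $j$th largest eigenvalue. For $M\succeq0$ and an index set $J$,
$$M/J=M-M_{\cdot J}M_{JJ}^{+}M_{J\cdot}$$
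is the Schur complement, kept as a $p\times p$ matrix. It decreases as $J$ grows. The letters $c,K$ denote positive universal constants that may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants.

## 2. MODEL

Let $x^{(1)},x^{(2)},\dots$ be independent copies of $x\sim\mathcal N(0,C)$ in $\mathbb R^p$, where $p\ge2$ and $C\succ0$ is unknown. In slot $k$ the observer chooses $U_k\subseteq\{1,\dots,p\}$, using earlier observations and private randomness. It then sees the components of $x^{(k)}$ in $U_k$. As in [1], the budget holds on every sample path:
$$\sum_k|U_k|\le N.\tag{2}$$
A strategy is *non-adaptive* if the sets are independent of the data. We write $N_i$ for the number of readings of component $i$.

The observer outputs $\hat C$ and errs if $\|\hat C-C\|>\varepsilon$. A correct estimate identifies the true hypothesis in any family of covariances more than $2\varepsilon$ apart. Throughout, $0<\varepsilon\le1/500$. We consider the classes
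$$\mathcal C_\lambda=\{C\succ0:\lambda_j(C)\le\lambda_j\text{ for all }j\},\qquad
\mathcal T_r=\{C\succ0:\|C\|\le1,\ \operatorname{tr}C\le r\},$$
where $1=\lambda_1\ge\dots\ge\lambda_p>0$ and $1\le r\le p$.

Let $N^*(\lambda,\varepsilon)$ be the least budget for which some strategy has error probability at most $1/10$ throughout $\mathcal C_\lambda$. The error exponent of a class $\mathcal G$ is
$$E(\mathcal G,\varepsilon)=\liminf_{N\to\infty}-\frac1N\log\inf_{\text{strategies}}\ \sup_{C\in\mathcal G}P_C(\|\hat C-C\|>\varepsilon).$$
Our bounds also hold with $\limsup$. A subscript "na" restricts either quantity to non-adaptive strategies.

We use the following standard facts [17–19]. Here $G$ has independent standard normal entries.

**(F1)** If $G$ is $q\times n$ and $q\le n/16$, its singular values lie in $[\sqrt n/2,\,3\sqrt n/2]$ except with probability $2e^{-n/32}$.

**(F2)** If $M\succeq0$ and $G$ has at most $n$ columns, then $\|M^{1/2}G\|\le\sqrt{\operatorname{tr}M}+2\sqrt{n\|M\|}$ except with probability $e^{-n/2}$.

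**(F3)** A sum of independent centered variables with subexponential norms $\kappa_i$ has absolute value at most $K\big((u\sum\kappa_i^2)^{1/2}+u\max\kappa_i\big)$, except with probability $2e^{-u}$.

**(F4)** Let $Y$ be the average of $xx^\top$ over $n$ full vectors, and fix $U$ with $|U|<n$. Then $n(Y/U)$ has the law of $(C/U)^{1/2}GG^\top(C/U)^{1/2}$, where $G$ has $n-|U|$ columns.

**(F5)** The unit sphere of $\mathbb R^q$ has a $1/4$-net of size at most $9^q$. The norm of a matrix is at most twice the largest absolute value of its bilinear form on such nets. For a symmetric matrix the quadratic form suffices.

## 3. BACKGROUND ON NON-ADAPTIVE SAMPLING

The sample covariance of $n$ full vectors satisfies [2]
$$\mathbb E\|Y-C\|\lesssim\sqrt{\|C\|\operatorname{tr}C/n}+\operatorname{tr}C/n.\tag{3}$$
We first show that no non-adaptive design improves on this over $\mathcal C_\lambda$. The constructions will be reused for adaptive strategies.

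We use the two-point and Assouad bounds [20]. In particular, suppose that $\|C_0-C_1\|>2\varepsilon$, and let $D$ be the Kullback–Leibler divergence $D(P_0\|P_1)$ between the laws of the two transcripts. Then
$$\text{one of the two error probabilities is at least }e^{-D}/4.\tag{4}$$

**Lemma 3.1.** *Consider any strategy, adaptive or not.*

*1) Let $C_0=\operatorname{diag}(1/2,\lambda_2/4,\dots,\lambda_p/4)$ and $C_1=C_0+3\varepsilon e_1e_1^\top$. Both lie in $\mathcal C_\lambda$, and $D\le9\varepsilon^2\mathbb E_0N_1$.*

*2) Suppose that the error probability is at most $1/10$ on $\mathcal C_\lambda$. For every probability vector $(w_2,\dots,w_p)$, there is a prior on $\mathcal C_\lambda$ under which*
$$800\,\varepsilon^2\sum_{i\ge2}w_i^2\,\mathbb EN_i/\lambda_i\ge1.\tag{5}$$

*Proof:* 1) Only readings of component $1$ contribute to $D$. Each contributes $\frac12\big(\log(1+h)-\frac h{1+h}\big)\le h^2/4$, where $h=6\varepsilon$.

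2) With independent standard normal $g,z_i$, let
$$x_1=g/2,\qquad x_i=\theta_ig+\tfrac12\sqrt{\lambda_i}\,z_i\quad(i\ge2).\tag{6}$$
The covariance is $bb^\top+\frac14\operatorname{diag}(0,\lambda_2,\dots,\lambda_p)$ with $b=(1/2,\theta)$. If $\|\theta\|^2\le1/2$, its norm is at most $1$, and interlacing puts it in $\mathcal C_\lambda$.

Take $\theta_i=\pm10\varepsilon\sqrt{w_i}$ with independent uniform signs, and guess each sign from $\hat C_{i1}$. A wrong guess adds at least $25\varepsilon^2w_i$ to $\|(\hat C-C)e_1\|^2$. Hence the expected $w$-weight of wrong guesses is at most $1/25+1/10=0.14$.

Adding the values of $g$ to the transcript can only increase divergences. Flipping sign $i$ then costs $8\theta_i^2/\lambda_i$ per reading of $i$. Its average divergence is therefore at most $D_i=800\varepsilon^2w_i\mathbb EN_i/\lambda_i$. Assouad's, Pinsker's and Jensen's inequalities give
$$0.14\ge\tfrac12\Big(1-\big(\tfrac12\textstyle\sum_iw_iD_i\big)^{1/2}\Big),$$
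which implies (5). ∎

**Theorem 3.2.** *With $r$ as in (1), $N^*_{\rm na}(\lambda,\varepsilon)\asymp pr/\varepsilon^2$. For each class $\mathcal C_\lambda$ or $\mathcal T_r$, $E_{\rm na}\asymp\varepsilon^2/p$.*

*Proof:* Full vectors attain the budget by (3) and Markov's inequality. They attain the exponent by (F3) and (F5).

For the converse, relabel the components uniformly at random. This does not increase the worst-case error, and it makes $\mathbb EN_i\le N/p$ for all $i$. Lemma 3.1(1) and (4) give $N^*_{\rm na}\gtrsim p/\varepsilon^2$ and $E_{\rm na}\le9\varepsilon^2/p$. For $\mathcal T_r$, use that pair with $\lambda_j=1/p$ for $j\ge2$. Finally, (5) with $w_i=\lambda_i/(r-1)$ gives $N^*_{\rm na}\gtrsim p(r-1)/\varepsilon^2$. ∎

## 4. ADAPTIVE SAMPLING STRATEGIES

**Theorem 4.1 (Optimal budget).** *For every $p\ge2$, every $1=\lambda_1\ge\dots\ge\lambda_p>0$ and every $\varepsilon\le1/500$,*
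$$N^*(\lambda,\varepsilon)\asymp R^2/\varepsilon^2+pd.$$

**Theorem 4.2 (Optimal exponent).** *For $p\ge2$, $1\le r\le p$ and $\varepsilon\le1/500$,*
$$E(\mathcal T_r,\varepsilon)\asymp\frac1p\log\Big(1+\frac{p\varepsilon^2}r\Big).$$
*If moreover $r=\sum_j\lambda_j$ and $\varepsilon^2\le r/p$, then $E(\mathcal C_\lambda,\varepsilon)\asymp\varepsilon^2/r$.*

Section 4.1 proves the converse parts. Sections 4.2 and 4.3 construct matching strategies.

### 4.1. Performance Bounds

*Proof of the converse in Theorem 4.1:* Lemma 3.1(1) and (4) give $N\gtrsim1/\varepsilon^2$. Inequality (5) with $w_i=\sqrt{\lambda_i}/(R-1)$ gives $N\gtrsim(R-1)^2/\varepsilon^2$. Thus $N\gtrsim R^2/\varepsilon^2$.

To prove $N\gtrsim pd$, we randomize the eigenvectors. Put $q=p-1$, $h=100\varepsilon$ and $\mu_j=\min\{\lambda_j,\varepsilon^2\}$, so that $\sum_{j\ge2}\mu_j=\varepsilon^2(d-1)$. For $i,j\ge2$, draw independent parameters $\theta_i\sim\mathcal N(0,h^2/q)$ and $W_{ij}\sim\mathcal N(0,1/q)$. In each slot, draw a fresh $g\sim\mathcal N(0,I_p)$ and set
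$$x_1=g_1/2,\qquad x_i=\theta_ig_1+\frac1{40}\sum_{j\ge2}W_{ij}\sqrt{\mu_j}\,g_j.$$

We have $\mathbb E\|W\|\le2$ and $\mathbb E\|\theta\|^2\le1/25$. So with probability at least $0.8$, both $\|W\|\le20$ and $\|\theta\|^2\le1/2$ hold. On this event the covariance lies in $\mathcal C_\lambda$, by interlacing as in (6). A valid strategy therefore succeeds with probability at least $0.72$ under this prior.

Reveal $g$ after the set for its slot is chosen. Each reading of component $i$ is then a known linear function of the row $(\theta_i,W_{i\cdot})$. The sampling decisions depend only on past data, so the rows remain independent and Gaussian given the transcript.

Consider the first $m$ readings of $i$, and let $\gamma_j\in\mathbb R^m$ collect the values of $g_j$ in those slots. If there are fewer readings, complete them with independent dummy readings, which can only reduce the posterior variance. The $\gamma_j$ are independent standard normal vectors, because each set is chosen before its $g$ is drawn. Whenever $\Omega=\sum_{j\ge2}\mu_j\gamma_j\gamma_j^\top$ is invertible, the precision of $\theta_i$ given these $m$ readings is
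$$q/h^2+1600\,q\,\gamma_1^\top\Omega^{-1}\gamma_1.\tag{7}$$

Take $m=\lfloor c_1(d-1)\rfloor$ for a small universal $c_1$. If $m\ge1$, then (F3) and (F5) give $\Omega\succeq\frac12\varepsilon^2(d-1)I$, except with probability $2\cdot9^me^{-c(d-1)}\le0.005$. Also $\|\gamma_1\|^2\le200m$ except with probability $0.005$. For small enough $c_1$, (7) is thus at most $2q/h^2$ with probability at least $0.99$. If $m=0$, this bound on the precision always holds. By Markov's inequality, with probability at least $0.96$ it fails for at most $q/4$ indices.

Suppose that $N<q(m+1)/4$. Then fewer than $q/4$ components are read more than $m$ times. So with probability at least $0.96$, at least $q'=\lceil q/2\rceil$ of the $\theta_i$ have posterior variance at least $h^2/(2q)$.

Since $C_{i1}=\theta_i/2$, success requires locating $\theta$ within $2\varepsilon$. Among balls of a given radius, a Gaussian law gives most mass to the one centered at its mean. On the event above, the posterior success probability is therefore at most
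$$P(\chi^2_{q'}\le0.0016\,q')\le(0.0016\,e)^{q'/2}<0.07.$$
The overall success probability is at most $0.11$, a contradiction. Hence $N\ge q(m+1)/4\gtrsim pd$. ∎

*Proof of the converse in Theorem 4.2:* Put $\nu=r/(4p)$. Under $C_0$, let $x_1=g/2$ and $x_i=\sqrt\nu\,z_i$ for $i\ge2$. Choose $i\ge2$ with $\mathbb E_0N_i\le N/(p-1)$. Define $C_1$ by replacing that component with
$$x_i=5\varepsilon g+\sqrt{\nu+25\varepsilon^2}\,z_i.$$
Both matrices lie in $\mathcal T_r$, and their $(i,1)$ entries differ by $2.5\varepsilon$. With $g$ revealed, each reading of $i$ contributes $\frac12\log(1+25\varepsilon^2/\nu)$ to $D$ on average, and other readings contribute nothing. By (4),
$$E(\mathcal T_r,\varepsilon)\le\frac{\log(1+100p\varepsilon^2/r)}{2(p-1)}.$$

For $\mathcal C_\lambda$, compare $\theta=0$ with $\theta=5\varepsilon e_i$ in (6), choosing $i\ge2$ with $\mathbb E_0N_i\le N\lambda_i/(r-1)$. This gives $E\le50\varepsilon^2/(r-1)$. Lemma 3.1(1) gives $E\le9\varepsilon^2$. Together they give $E(\mathcal C_\lambda,\varepsilon)\lesssim\varepsilon^2/r$. ∎

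*Remark.* A factor $1/p$ is also unavoidable in the model of [1], where $C=I+\sigma^21_S1_S^\top$ and $|S|=s$. Run any strategy under $C_0=I$, and take two supports among the $s+1$ components with fewest expected readings. For each of them,
$$D(P_0\|P_S)\le\frac{(s+1)N}{2p}\log(1+\sigma^2).$$
One of the two is declared with $P_0$-probability at most $1/2$. For that support, data processing gives $D(P_0\|P_S)\ge\frac12\log\frac1{P_S(\text{error})}-\log2$. The exponent is therefore at most $\frac{s+1}p\log(1+\sigma^2)$. In particular, the dimension-free bound in [1, Theorem 4.3] cannot hold under (2) when $p>2(s+1)(s+2)$.

### 4.2. A Low Complexity Adaptive Algorithm

We first describe the selection rule, which we call *barrier pivoting*. Its input is a matrix $H\succeq0$. Start from $J=\emptyset$ and let a clock $s$ run from $0$ to $2$. While the current set is $J$, add index $i$ at rate
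$$Q_{ii},\qquad\text{where }Q=B(I-sB)^{-1},\quad B=H/J.$$
Output the set held at time $2$. Indices already in $J$ have rate zero, so there are at most $p$ jumps.

**Lemma 4.3.** *The process is well defined. Its output satisfies $\|H/J\|\le1/2$ almost surely, and for every set $U$,*
$$P(J=U)\le\prod_{i\in U}2H_{ii}.\tag{8}$$

*Proof:* The total rate is $\operatorname{tr}Q=-\frac{\partial}{\partial s}\log\det(I-sB)$. So the probability of no jump during $[s,s']$ is
$$\det(I-s'B)/\det(I-sB).\tag{9}$$
This tends to zero as $s'\uparrow1/\|B\|$, and a jump only decreases $B$. Hence $s\|B\|<1$ throughout, almost surely. This proves the first two claims.

Adding $i$ replaces $B$ by $B'=B-Be_ie_i^\top B/B_{ii}$. The matrix determinant lemma and the identity $B+sB(I-sB)^{-1}B=Q$ give
$$\det(I-sB')=\det(I-sB)\,Q_{ii}/B_{ii}.\tag{10}$$

Consider a feasible path that adds $i_1,\dots,i_m$ at times $s_1<\dots<s_m$, with successive residuals $B_0=H,B_1,\dots,B_m$. Its density is the product of its jump rates and its factors (9). By (10), this product telescopes to
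$$\det(I-2B_m)\prod_{a=1}^m(B_{a-1})_{i_ai_a}\le\prod_{a=1}^mH_{i_ai_a}.$$
A set of size $m$ has $m!$ orderings, and the ordered times range over a set of volume at most $2^m/m!$. This proves (8). ∎

We apply the rule to a sample covariance $Y$ of $n$ full vectors. For an integer $1\le k\le\min\{p,n\}$, put
$$t=\frac1k\sum_{j\ge k}\lambda_j(Y),\qquad H=Y(Y+tI)^{-1}.$$
Almost surely $t>0$, and $\operatorname{tr}H\le2k$. By (8),
$$P(|J|=m\mid Y)\le(4k)^m/m!\le2^{-m}\qquad\text{for }m\ge22k.$$
Repeat barrier pivoting on $H$ until $|J|\le22k$, and call the result $\mathrm{Select}(Y,k)$. Each attempt succeeds with probability at least $1/2$. So (8) holds for the result, given $Y$, with an extra factor $2$.

**Lemma 4.4.** *There is a universal $c_0>0$ with the following property. Let $1\le k\le\min\{p,c_0n\}$ and $J=\mathrm{Select}(Y,k)$. Except with probability $Ke^{-cn}$,*
$$\|C/J\|\le4t,\qquad\operatorname{tr}(C/J)\le24kt,\qquad t\le\frac2k\sum_{j\ge k}\lambda_j(C).\tag{11}$$

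*Proof:* Write $\ell_j=\lambda_j(C)$ and $T=\sum_{j>2k}\ell_j$.

*Step 1: $\|Y/J\|\le t$.* For any $M\succeq0$, the norm $\|M/J\|$ is the maximum of $z^\top Mz$ over $\|z\|\le1$ with $(M^{1/2}z)_J=0$. Take such a $z$ for $M=Y$, and let $w=(Y+tI)^{1/2}z$. Then $H^{1/2}w=Y^{1/2}z$ vanishes on $J$. By Lemma 4.3,
$$z^\top Yz=w^\top Hw\le\tfrac12\|w\|^2\le\tfrac12(z^\top Yz+t),$$
so $z^\top Yz\le t$.

*Step 2: bounds on $t$.* In the eigenbasis of $C$, the data matrix has rows $\sqrt{\ell_j}\,\gamma_j^\top$, with independent $\gamma_j\sim\mathcal N(0,I_n)$. By the Eckart–Young theorem,
$$kt=\min_P\frac1n\sum_j\ell_j\|(I-P)\gamma_j\|^2\le\frac1n\sum_{j\ge k}\ell_j\|\gamma_j\|^2,$$
where $P$ ranges over orthogonal projectors of rank $k-1$. The last claim in (11) follows from (F3).

For a lower bound, form blocks of $2k$ consecutive indices, numbered $b=1,\dots,\lfloor p/2k\rfloor$. Call a block *good* if the matrix of its $\gamma_j$ has least singular value at least $\sqrt n/2$. For every $P$, a good block contributes at least $k\ell_{2kb}/4$ to the expression being minimized.

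By (F1) and Markov's inequality, good blocks carry at least half of $\sum_b\ell_{2kb}$, except with probability $Ke^{-cn}$. Since $T\le2k\sum_b\ell_{2kb}$, on that event
$$t\ge T/(16k).\tag{12}$$

*Step 3: bounds on $H_{ii}$.* Let $\Pi$ project onto the top $\min\{2k,p\}$ eigenvectors of $C$, and let $\Pi'=I-\Pi$. Split $e_i=\Pi e_i+\Pi'e_i$, and use $H\preceq I$ on the first part and $H\preceq Y/t$ on the second. On the event (12),
$$H_{ii}\le Z_i:=2\Pi_{ii}+\frac{32k}T(\Pi'Y\Pi')_{ii}.$$
If $T=0$, then $\Pi'=0$ and the second term is omitted. We have $\sum_i\mathbb EZ_i\le36k$.

Each $Z_i$ is a nonnegative constant plus a nonnegative multiple of a $\chi_n^2/n$ variable. For integers $a\ge1$, $\|\chi_n^2/n\|_{L^a}\le1+2a/n$. So for $|U|\le22k\le n/4$, Hölder's inequality gives
$$\Big\|\prod_{i\in U}Z_i\Big\|_{L^2}\le\prod_{i\in U}\|Z_i\|_{L^{2|U|}}\le\prod_{i\in U}2\,\mathbb EZ_i.\tag{13}$$

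*Step 4: passing from $Y$ to $C$.* Call $U$ *misleading* if $\|Y/U\|<\|C/U\|/4$. Apply (F4) to the top eigenvector of $C/U$. A fixed $U$ of size at most $n/4$ is misleading with probability at most
$$P(\chi^2_{n-|U|}<n/4)\le e^{-c_2n},$$
where $c_2$ does not depend on $c_0$. By (8), Cauchy–Schwarz and (13),
$$\begin{aligned}
P\big(J\text{ is misleading and (12) holds}\big)
&\le2\sum_{|U|\le22k}\mathbb E\Big[1\{U\text{ misleading}\}\prod_{i\in U}2Z_i\Big]\\
&\le2e^{-c_2n/2}\prod_{i=1}^p(1+4\mathbb EZ_i)\\
&\le2e^{144k-c_2n/2}.
\end{aligned}$$
For small $c_0$ this is at most $2e^{-cn}$. Step 1 now gives $\|C/J\|\le4t$. Finally, $C/J\preceq C$, so (12) yields $\operatorname{tr}(C/J)\le2k\cdot4t+T\le24kt$. ∎

We now define the *nested pivoting procedure*. Decrease $c_0$ if necessary so that $44c_0\le1/16$. Let $n=\lfloor N/(400p)\rfloor$, and let $L$ be the largest integer with $2^L\le\min\{2p,c_0n\}$.

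**Round 1 (selection).** Read $n$ full vectors, with sample covariance $Y$. Put
$$t_l=2^{-l}\sum_{j\ge2^l}\lambda_j(Y)\quad(0\le l\le L),\qquad\rho=\sum_{l<L}2^l\sqrt{t_l}.$$
Set $J_0=\emptyset$ and $J_l=J_{l-1}\cup\mathrm{Select}(Y,2^l)$. If $2^L>p$, take $J_L=\{1,\dots,p\}$ instead; in that case $t_L=0$. We have $|J_l|\le44\cdot2^l$ and $t_{l+1}\le t_l/2$. Write $J=J_L$, ordered so that every $J_l$ is an initial segment.

**Round 2 (regression).** Read $n$ new full vectors, with sample covariance $Y'$. Let $Y'_{JJ}=FF^\top$ with $F$ lower triangular, and define
$$A=Y'_{\cdot J}F^{-\top},\qquad\xi=F^{-1}x_J.$$
Then $A\xi$ is the least-squares prediction of $x$ from $x_J$. The entries of $\xi$ indexed by $J_l$ can be computed from $x_{J_l}$.

**Round 3 (averaging).** For $l=1,\dots,L$, read $J_l$ in
$$n_l=n+\big\lfloor N\sqrt{t_{l-1}}/(200\rho)\big\rfloor$$
new slots. Let $\hat S_{ab}$ be the average of $\xi_a\xi_b$ over the slots of the first level $l$ with $a,b\in J_l$. Output $\hat C=A\hat SA^\top$.

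The total cost is at most $2pn+88\cdot2^Ln+88N/200\le N$. The procedure uses only $p$ and $N$. In expectation it performs polynomially many matrix operations and scalar random draws, the waiting times being drawn from (9).

**Theorem 4.5.** *There are universal $c,K>0$ with the following property. Let $N\ge Kp$, $k=\lfloor cN/p\rfloor$ and $C\succ0$, and put $\tau=k^{-1}\sum_{j>k}\lambda_j(C)$. With probability at least $9/10$, the nested pivoting procedure satisfies*
$$\|\hat C-C\|\le K\sqrt{\|C\|+\tau}\,\Big(\frac{\operatorname{tr}(C^{1/2})}{\sqrt N}+\sqrt\tau\Big).\tag{14}$$

*Proof:* Again write $\ell_j=\lambda_j(C)$. The exceptional events in Steps 1 and 2 have total probability at most $K(L+1)e^{-cn}$. This is below $0.05$ once $N/p$ exceeds a universal constant.

*Step 1: the selected sets.* By Lemma 4.4, (11) holds with $(J,k,t)$ replaced by $(J_l,2^l,t_l)$, for all $0\le l\le L$. The case $l=0$ follows from (F3) applied to $\operatorname{tr}Y$, and the case $2^l>p$ is trivial.

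Either $t_L=0$, or $2^L>c_0n/2>k$ for a small enough $c$ in the statement. In both cases $t_L\le2\tau$. The usual dyadic proof of Stechkin's inequality gives
$$\rho\lesssim\sum_l2^{l/2}\Big(\sum_{i\ge l}2^i\ell_{2^i}\Big)^{1/2}
\le\sum_i2^{i/2}\sqrt{\ell_{2^i}}\sum_{l\le i}2^{l/2}\lesssim\operatorname{tr}(C^{1/2}).\tag{15}$$

*Step 2: the regression.* Condition on Round 1. Let $A_l$ consist of the columns of $A$ indexed by $J_l\setminus J_{l-1}$. Since $A$ is a partial Cholesky factor of $Y'$,
$$A_lA_l^\top=Y'/J_{l-1}-Y'/J_l\preceq Y'/J_{l-1}.$$
By (F4), (F2), (11) and $2^L\le n$,
$$\|A_l\|^2\lesssim t_{l-1},\qquad\|A\|_*\le\sum_l|J_l|\,\|A_l\|\lesssim\rho.\tag{16}$$

For a fresh $x$, the covariance of $\xi$ is $S=F^{-1}C_{JJ}F^{-\top}$. By (F1), $I/4\preceq S\preceq4I$.

Write $x=Wx_J+e$, where $e\sim\mathcal N(0,C/J)$ is independent of $x_J$. Given the Round 2 values of $x_J$, the matrix $A-WF$ has the law of $(C/J)^{1/2}G/\sqrt n$, where $G$ has $|J|$ columns. So (F2) and (11) give $\|A-WF\|^2\lesssim t_L$.

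For a fresh $x$, the residual $x-A\xi=e-(A-WF)\xi$ therefore has covariance of norm $\lesssim t_L$. For each unit $y$, the standard deviations of $y^\top x$ and $y^\top A\xi$ thus differ by at most $K\sqrt\tau$. Hence
$$\|ASA^\top-C\|\lesssim\sqrt{\|C\|\tau}+\tau,\qquad\|A\|^2\lesssim\|C\|+\tau.\tag{17}$$

*Step 3: one pair of directions.* Condition on Rounds 1 and 2, and put $M=A(\hat S-S)A^\top$. For unit vectors $y,z$, let $a=A^\top y$ and $b=A^\top z$. Denote their restrictions to $J_l\setminus J_{l-1}$ by $a_l,b_l$, and define $a_{<l}$ and $b_{\le l}$ accordingly. Then $a^\top\hat Sb$ is the sum over $l$ of the level-$l$ averages of
$$(a_l^\top\xi)(b_{\le l}^\top\xi)+(a_{<l}^\top\xi)(b_l^\top\xi).$$
The expectations add up to $a^\top Sb$. The displayed variable has subexponential norm at most $Kw_l$, where $w_l=\|a_l\|\|b\|+\|a\|\|b_l\|$.

By (16), $\|a_l\|^2\lesssim\min\{\|a\|^2,t_{l-1}\}$. The $t_l$ decrease geometrically, so
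$$\sum_l\frac{\|a_l\|^2}{n_l}\lesssim\frac\rho N\sum_l\frac{\min\{\|a\|^2,t_{l-1}\}}{\sqrt{t_{l-1}}}\lesssim\frac\rho N\|a\|.$$
The same holds for $b$. Since $\|a\|,\|b\|\le\|A\|$, we obtain $\sum_lw_l^2/n_l\lesssim\rho\|A\|^2\|b\|/N$. Every $n_l$ is at least $n$, so for $u\le n$, (F3) gives
$$|y^\top Mz|^2\lesssim u\,\rho\,\|A\|^2\,\|A^\top z\|/N\tag{18}$$
except with probability $2e^{-u}$.

*Step 4: all directions.* Let $s_1\ge s_2\ge\cdots$ be the $|J|$ singular values of $A$. Let $V_i$ be spanned by the left singular vectors with indices in $[2^i,2^{i+1})$. Define $X_i$ as the supremum of $|y^\top Mz|$ over unit vectors $y\in V_0+\dots+V_i$ and $z\in V_i$.

Apply (18) on the nets of (F5), with $u=12\cdot2^i\le12|J|\le n$. The total failure probability is at most $\sum_i2\cdot9^{3\cdot2^i}e^{-12\cdot2^i}<0.01$. Outside that event,
$$X_i^2\lesssim2^is_{2^i}\,\rho\,\|A\|^2/N\qquad\text{for all }i.$$

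The symmetric matrix $M$ is supported on $\bigoplus_iV_i$. Its block upper triangular part has squared norm at most $\sum_iX_i^2$, because its block columns act on orthogonal subspaces. The same bound holds for the strictly upper part, and hence for the strictly lower part. Since $\sum_i2^is_{2^i}\le2\|A\|_*\lesssim\rho$,
$$\|M\|\le2\Big(\sum_iX_i^2\Big)^{1/2}\lesssim\|A\|\,\rho/\sqrt N.$$
Combining this with (15) and (17) proves (14). ∎

*Proof of achievability in Theorem 4.1:* For $C\in\mathcal C_\lambda$ we have $\|C\|\le1$ and $\operatorname{tr}(C^{1/2})\le R$. At most $d$ of the $\lambda_j$ exceed $\varepsilon^2$, so $k\ge d$ implies $\tau\le\varepsilon^2d/k$. If $N$ is a large enough universal multiple of $R^2/\varepsilon^2+pd$, the right side of (14) is at most $\varepsilon$. ∎

### 4.3. Attaining the Error Exponent

*Proof of achievability in Theorem 4.2:* With $r=\sum_j\lambda_j$ we have $\mathcal C_\lambda\subseteq\mathcal T_r$, so it suffices to treat $\mathcal T_r$. Put $\Lambda=p\varepsilon^2/r$ and $\beta=2+\Lambda^{1/4}$.

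First read $n=\lfloor N/(2p)\rfloor$ full vectors. By the Chernoff bound for $\chi^2_n$,
$$C_{ii}/\beta\le Y_{ii}\le\beta C_{ii}\qquad\text{for all }i,$$
except with probability $2p\beta^{-cn}$. Condition on this event and put $q_i=\min\{1,Y_{ii}\}$. Then $C_{ii}/q_i\le\beta$ and $\sum_iq_i\le\beta r$.

In each of $n'=\lfloor N/(8\beta r)\rfloor$ further slots, draw independent Bernoulli$(q_i)$ variables $b_i,b_i'$. Read every $i$ with $b_i+b_i'>0$. The sum of all these variables has mean at most $N/4$, so it exceeds $N/2$ with probability at most $e^{-cN}$. If a reading would violate (2), stop and output $0$.

For a unit vector $v$, each slot provides
$$Z=\Big(\sum_iv_ib_ix_i/q_i\Big)\Big(\sum_iv_ib_i'x_i/q_i\Big).$$
The two factors are independent given $x$. Hence $\mathbb EZ=v^\top Cv$ and
$$\mathbb EZ^2\le\mathbb E\Big((v^\top x)^2+\sum_iv_i^2x_i^2/q_i\Big)^2\le3(1+\beta)^2.$$

Use the median-of-means estimator with blocks of length $\lceil K\beta^2/\varepsilon^2\rceil$. By Chebyshev's and Hoeffding's inequalities, for large $N$ it is within $\varepsilon/4$ of $v^\top Cv$ except with probability $\exp(-cn'\varepsilon^2/\beta^2)$.

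Compute these estimates on a $1/4$-net, whose size does not depend on $N$. Output a symmetric matrix whose quadratic form matches all of them within $\varepsilon/4$, if one exists. When all the estimates are accurate, $C$ is such a matrix, and (F5) gives $\|\hat C-C\|\le\varepsilon$. The exponent is therefore at least
$$c\min\Big\{\frac{\log\beta}p,\ \frac{\Lambda}{p\beta^3},\ 1\Big\}\gtrsim\frac{\log(1+\Lambda)}p.$$
For $\Lambda\le1$, the right side has order $\varepsilon^2/r$. ∎

## 5. EXAMPLES

The table evaluates Theorems 3.2 and 4.1 for common spectra. In the first two rows the constants depend on $\alpha$.

| Eigenvalue bounds | Non-adaptive budget | Adaptive budget |
|---|---|---|
| $\lambda_j=j^{-\alpha}$, $\alpha>2$ | $p\varepsilon^{-2}$ | $\varepsilon^{-2}+p\min\{p,\varepsilon^{-2/\alpha}\}$ |
| $\lambda_j=j^{-\alpha}$, $1<\alpha<2$ | $p\varepsilon^{-2}$ | $p^{2-\alpha}\varepsilon^{-2}+p\min\{p,\varepsilon^{-2/\alpha}\}$ |
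| $\lambda_j=e^{1-j}$ | $p\varepsilon^{-2}$ | $\varepsilon^{-2}+p\min\{p,\log(1/\varepsilon)\}$ |
| $k\le p/2$ ones, the rest equal to $\eta^2$ | $(pk+p^2\eta^2)\varepsilon^{-2}$ | $(k^2+p^2\eta^2)\varepsilon^{-2}+pk$ |

In the first row, suppose that the budget equals the cost of $n\ge K$ full vectors. The sample covariance has worst-case error of order $n^{-1/2}$. By (14), nested pivoting has error of order at most $n^{-\alpha/2}+(np)^{-1/2}$. The last row with $\eta=1$ shows the opposite case: for a flat spectrum, adaptivity gains at most a constant factor.

## 6. CONCLUSION

For every sequence of eigenvalue bounds, we have determined up to universal constants how many adaptively read components are needed to estimate a Gaussian covariance matrix in operator norm at constant confidence. One three-round procedure attains this order for all spectra. We have also found the order of the error exponent under norm and trace constraints, and for each spectrum when $\varepsilon^2\le r/p$. The exponent for an individual spectrum at larger $\varepsilon$, and sharp constants, are not determined here.
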